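\documentclass{llncs}
\usepackage{amsmath,amssymb}
\def\C{{\mathbb C}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\cM{{\mathcal M}}
\def\cP{{\mathcal P}}
\def\cS{{\mathcal S}}
\def\cT{{\mathcal T}}
\def\cX{{\mathcal X}}
\def\tr{\operatorname{tr}}
\def\SL{\mathrm{SL}}
\def\sll{\mathfrak{sl}}
\def\Pf{\noindent{\it Proof.\;\;}}
\def\qed{\hfill$\diamond$\medskip}

\begin{document}

\title{Equivalence of a Hidden Markov Process to Some Quantum Random Walk Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A quantum random walk (QRW) whose position is measured after every step generates a stochastic process. Linear algebra suffices to test whether this process equals a given hidden Markov process (HMP). We prove that no algorithm decides whether a given HMP with rational parameters is exactly equivalent to \emph{some} finite-dimensional QRW. This holds for HMPs over two symbols. With the alphabet as part of the input, it also holds for functions of stationary, irreducible, aperiodic Markov chains. When an equivalent QRW exists, its least dimension has no computable bound. The core of the proof is a rigidity theorem: the output probabilities of certain HMPs force a tensor product structure on the irreducible parts of every equivalent QRW, whatever its dimension.
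\end{abstract}

\section{Introduction}

Consider two ways of parametrizing stochastic processes,
\begin{equation}
\Phi_1:\cP_1\to\cS\qquad\text{and}\qquad\Phi_2:\cP_2\to\cS .
\end{equation}
The \emph{equivalence problem} asks whether $\Phi_1(P_1)=\Phi_2(P_2)$ for two given parametrizations. In the \emph{realization problem} only $P_1$ is given, and the question is whether
\begin{equation}
\Phi_1(P_1)\in\Phi_2(\cP_2).
\end{equation}
The first problem is about checking a translation from one kind of model into the other. The second is about whether a translation exists.

We study this for \emph{hidden Markov processes (HMPs)}, whose equivalence problem goes back to Blackwell and Koopmans \cite{BK}, and for \emph{quantum random walks (QRWs)} \cite{AAKV}. Here a QRW alternates a fixed unitary operator with a projective measurement of the position. Faigle and Sch\"onhuth \cite{FS} gave one polynomial-time equivalence test for both classes. It uses only the linear representations of the processes, so it can also compare an HMP with a QRW. They later pointed out that neither class contains the other \cite[Sect.~4.5]{FS2}. This leaves the question of how to recognize the HMPs that are QRWs. To our knowledge, its decidability has not been considered.

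Several neighbouring questions have been studied. Wiesner and Crutchfield \cite{WC} compared the same quantum devices, called quantum finite-state generators, with stochastic automata. With general quantum measurements every HMP can be generated \cite{MBW}, so that our question becomes trivial. With one Kraus operator per symbol some HMPs cannot be generated \cite{SAMRB}. Realization of finitary processes by general quantum measurements is treated in \cite{MW,FLW}. It is also known to be undecidable whether a \emph{given} quantum measurement has an impossible sequence of outcomes \cite{EMG}. In our problem the input is classical, and the quantum system is the unknown.

Our main result is the following.

\begin{theorem}\label{t.main}
No algorithm decides, given a hidden Markov model with rational parameters, whether its process is generated by a finite-dimensional quantum random walk. This remains true under either one of the following restrictions:
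\begin{enumerate}
\item[(a)] The hidden chain is stationary, irreducible and aperiodic, and the output symbol is a function of the hidden state.
\item[(b)] There are only two output symbols.
\end{enumerate}
The models that have an equivalent quantum random walk form a recursively enumerable set. The least dimension of such a walk is not bounded by any computable function of the model.
\end{theorem}

\begin{remark}
The theorem is about exact equality of processes, and it is essential that the dimension is unrestricted. For a given dimension the question is decidable (Section~\ref{s.summary}).
\end{remark}

\begin{remark}
The undecidability comes from Slobodskoi's theorem on finite quotients of groups \cite{Slob,BW}. The idea of encoding group relations with signs in a quantum realization question is taken from Slofstra's work on nonlocal games \cite{Slof}. There the separation of two players is what turns statistics into operator identities. A walk is a single system, which may record its earlier outputs and act differently in different contexts. We have to exclude such behaviour in every dimension at once. Theorem~\ref{t.rigid} is the tool for this.
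\end{remark}

\subsection{Organization of Sections}

Section~\ref{s.families} introduces the processes used in the reduction. Section~\ref{s.param} defines the two model classes and the problem. Section~\ref{s.rigid} recovers the structure of a walk from its probabilities. Section~\ref{s.reduction} contains the reduction, followed by applications to coined walks and to merging of symbols.

\section{Processes Defined by Matrix Products}\label{s.families}

A process $(X_t)_{t\ge1}$ over a finite alphabet $\Sigma$ is identified with its probability function $p(a_1\ldots a_t)=\Pr\{X_1=a_1,\ldots,X_t=a_t\}$. It is \emph{stationary} if $\sum_ap(aw)=p(w)$ for all words $w$. We use two standard consequences of the ergodic theorem for a stationary ergodic $p$.
\begin{itemize}
\item[(E1)] If $q$ is a stationary process and $q\le\kappa p$ for a constant $\kappa$, then $q=p$.
\item[(E2)] If $p(z)>0$, the probability that $z$ does not occur in $X_1\ldots X_t$ tends to $0$.
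\end{itemize}

Matrix norms are Frobenius norms, $\|g\|^2=\tr g^*g$. Let $d\ge2$ and let $L=(L_{ba})_{a,b\in\Sigma}$ be a family of real $d\times d$ matrices such that
\begin{equation}\label{e.balanced}
\sum_bL_{ba}^TL_{ba}=I\quad(a\in\Sigma),\qquad
\sum_aL_{ba}L_{ba}^T=I\quad(b\in\Sigma).
\end{equation}
The block matrix $[L_{ba}]$ need not be orthogonal. For a word $w=a_0\ldots a_t$ put
\begin{equation}\label{e.pL}
L_w:=L_{a_ta_{t-1}}\cdots L_{a_1a_0},\qquad
p_L(w):=\frac{\|L_w\|^2}{d\,|\Sigma|},
\end{equation}
where $L_w=I$ if $t=0$. By (\ref{e.balanced}), $p_L$ is a stationary process.

The pairs $a\to b$ with $L_{ba}\ne0$ are the edges of a directed graph. If a path $v$ starts where a path $u$ ends, $u\cdot v$ denotes the combined path, so that $L_{u\cdot v}=L_vL_u$. A \emph{loop} is a closed path.

\begin{definition}
A family $L$ satisfying (\ref{e.balanced}) is \emph{dense} if
\begin{enumerate}
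\item every $L_{ba}$ is zero or invertible, and the graph is strongly connected;
\item $p_L$ is ergodic;
\item for some $o\in\Sigma$, the Zariski closure of the set of matrices $L_w/|\det L_w|^{1/d}$, where $w$ is a loop at $o$, contains $\SL_d(\R)$.
\end{enumerate}
\end{definition}

\section{Parametrizations and the Realization Problem}\label{s.param}

\subsection{Hidden Markov Processes}

A \emph{hidden Markov model (HMM)} $\cM=(S,E,\pi,M)$ consists of a Markov chain on a finite set $S$, with initial distribution $\pi$ and transition matrix $M=[m_{ss'}]$, and a stochastic matrix $E$ from $S$ to $\Sigma$. Each visit to a state $s$ emits a symbol drawn from row $s$ of $E$. The model is \emph{rational} if all these numbers are rational. In the models we construct, each hidden state emits one fixed symbol.

\subsection{Quantum Random Walks}

A QRW of \emph{dimension} $k$ consists of a $k$-dimensional complex Hilbert space $H=\bigoplus_{a\in\Sigma}H_a$, a unitary operator $U$ on $H$ and a unit vector $\psi$. The sum is orthogonal, and $P_a$ denotes the projection onto $H_a$. The walk generates the process
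\begin{equation}\label{e.qrw}
p(a_1\ldots a_t)=\|P_{a_t}U\cdots P_{a_1}U\psi\|^2 .
\end{equation}
In \cite{FS} a basis of $H$ is indexed by the edges of a $K$-regular directed graph on $\Sigma$. As in \cite[Sect.~4.6]{FS2}, we allow parallel edges. Both definitions then give the same processes. Indeed, one can enlarge the $H_a$ by subspaces on which $U$ is the identity, until they have a common dimension $K$ divisible by $|\Sigma|$. Then one takes $K/|\Sigma|$ edges for each ordered pair of symbols.

\subsection{The Realization Problem}

\hrule
\begin{center}{\bf Realization Problem (RP)}\end{center}
Given a rational hidden Markov model, decide whether some quantum random walk generates the same process.\\[1ex]
\hrule
\bigskip

\noindent We show that RP is undecidable by doing two things:
\begin{itemize}
\item[(1)] describing the walks that generate $p_L$ for a dense family $L$;
\item[(2)] constructing dense families for which $p_L$ is a rational HMP and this description amounts to a prescribed system of equations in unitary matrices.
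\end{itemize}

\section{Recovering a Walk from Its Probabilities}\label{s.rigid}

\begin{theorem}\label{t.rigid}
Let $L$ be dense, and suppose that a QRW of dimension $k$ generates $p_L$. Then there are an integer $r$ with $1\le r\le k/(d|\Sigma|)$ and complex $r\times r$ matrices $F_{ba}$ such that the block matrix $[L_{ba}\otimes F_{ba}]$ is unitary.
\end{theorem}

The proof first finds a tensor factor $\C^d$ by algebraic means, without regard to the inner product. It then uses stationarity to show that the factorization respects the inner product. Zariski closures have been applied to quantum automata before, in \cite{DJK}.

\subsection{Passing to an Irreducible Walk}

Let $\psi_w$ denote the vector inside the norm in (\ref{e.qrw}). The span of the $\psi_w$, with $w$ nonempty, is invariant under all $P_aU$. Choose a minimal nonzero invariant subspace of it, with orthogonal projection $\Pi$. This subspace is invariant under $U=\sum_aP_aU$, hence under $U^{-1}$, hence under every $P_a$.

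We have $\Pi\le\kappa\sum_u\psi_u\psi_u^*$ for some finite set of words $u$ and some $\kappa$. Therefore, for $w=a_1\ldots a_t$,
\begin{equation}\label{e.dominate}
q(w):=\frac{\|P_{a_t}U\cdots P_{a_1}U\Pi\|^2}{\tr\Pi}
\le\kappa\sum_up_L(uw)\le\kappa'p_L(w).
\end{equation}
The last step uses stationarity of $p_L$.

From now on $H$ denotes the minimal subspace and $H_a:=P_aH$. Let $U_{ba}:H_a\to H_b$ be the blocks of $U$, and define $U_w$ like $L_w$. Then $q(w)=\|U_w\|^2/\dim H$. This process is stationary because $\sum_aU_{ba}U_{ba}^*=I$. By (\ref{e.dominate}) and (E1), $q=p_L$. With $r:=\dim H/(d|\Sigma|)$, not yet known to be an integer, we obtain
\begin{equation}\label{e.norms}
\|U_w\|^2=r\,\|L_w\|^2\qquad\text{for all nonempty words }w.
\end{equation}
In particular $\dim H_a=rd$, and $U_w\ne0$ exactly if $w$ is a path. Minimality gives:
\begin{itemize}
\item[(I)] If subspaces $N_a\subseteq H_a$ satisfy $U_{ba}N_a\subseteq N_b$ for all $a,b$, then either all $N_a=0$ or all $N_a=H_a$.
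\end{itemize}

\subsection{The Tensor Factor on a Minimal Range}

Choose a loop $z$ at $o$ for which $U_z$ has least rank, and let $V\subseteq H_o$ be the range of $U_z$. Then $V\ne0$. Let $w$ be a loop at $o$ that ends with $z$. Then $U_w$ maps $V$ into $V$. It does so bijectively, because $U_wU_z=U_{z\cdot w}$ has rank at least $\dim V$. The pairs
\begin{equation}\label{e.pairs}
|\det L_w|^{-1/d}\,(L_w,\;U_w|_V)
\end{equation}
for such $w$ form a semigroup. Let $G$ be its real Zariski closure in $\mathrm{GL}_d(\R)\times\mathrm{GL}(V)$. The closure of a semigroup of invertible matrices is a group, so $G$ is a real algebraic group.

\begin{lemma}\label{l.theta}
There is a unital homomorphism $\theta$ from the algebra $\R^{d\times d}$ to the complex-linear operators on $V$ such that
\begin{align}
K\,\theta(h)&=\theta(ghg^{-1})\,K&&\text{for }(g,K)\in G,\ h\in\R^{d\times d},\label{e.twine}\\
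(g,\theta(g))&\in G&&\text{for }g\in\SL_d(\R).\label{e.inG}
\end{align}
Moreover, if $u$ is a path ending with $z$ and $v$ is a path starting at $o$, then
\begin{equation}\label{e.closure}
\|U_vKU_u\|^2=r\,\|L_vgL_u\|^2\qquad\text{for all }(g,K)\in G.
\end{equation}
\end{lemma}

\Pf By (\ref{e.norms}), the polynomial identity (\ref{e.closure}) holds for the pairs (\ref{e.pairs}). Hence it holds on $G$. Take $u=z$ and $v$ of length zero. Since $U_z$ maps onto $V$ and $L_z$ is invertible, there is a constant $\kappa$ with
\begin{equation}\label{e.compare}
\kappa^{-1}\|g\|\le\|K\|\le\kappa\|g\|\qquad((g,K)\in G).
\end{equation}
The operators $K$ act irreducibly on $V$. Indeed, for $0\ne y\in V$ the vectors $U_wy$, with $w$ a loop at $o$, span $H_o$ by (I). So the vectors $U_zU_wy$ span $V$.

The projection of $G$ to the first factor is a group. It contains the normalizations of $L_z$ and $L_zL_w$, and so that of $L_w$, for every loop $w$ at $o$. Its elements have determinant $\pm1$. Being semialgebraic, it has the same dimension as its Zariski closure. As $L$ is dense, the Lie algebra of $G$ therefore maps onto $\sll_d(\R)$. By Levi's theorem this map has a homomorphic section $X\mapsto(X,\varrho(X))$. Write its kernel as $\{0\}\times\mathfrak n$.

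For $Y\in\mathfrak n$, the group $(e^{tY})_{t\in\R}$ is bounded by (\ref{e.compare}). So $Y$ is diagonalizable with imaginary eigenvalues, and $-\operatorname{Re}\tr(YY')$ is an inner product on $\mathfrak n$. If $X$ is nilpotent, so is $\varrho(X)$. The map $[\varrho(X),\,\cdot\,]$ on $\mathfrak n$ is then both nilpotent and skew-symmetric, hence zero.

Now let $(g,K)\in G$ and let $X$ be nilpotent. The operator
\[
Y:=K\varrho(X)K^{-1}-\varrho(gXg^{-1})
\]
lies in $\mathfrak n$, so it commutes with $\varrho(gXg^{-1})$. It is thus a difference of two commuting nilpotent operators. Since it is diagonalizable, it vanishes. Nilpotent matrices span $\sll_d(\R)$, and we conclude
\begin{equation}\label{e.rho}
K\varrho(X)K^{-1}=\varrho(gXg^{-1})\qquad(X\in\sll_d(\R)).
\end{equation}

Extend $\varrho$ complex-linearly to $\sll_d(\C)$. Conjugation by $g$ is an inner automorphism of $\sll_d(\C)$. By (\ref{e.rho}), every $K$ therefore preserves the isotypic components of $\varrho$. So there is only one component. Let $\lambda$ be its highest weight. For a real traceless diagonal $X$ with decreasing entries, apply (\ref{e.compare}) to $(e^{tX},e^{t\varrho(X)})$ and let $t\to\infty$. This gives $\lambda(X)=X_{11}$, the highest weight of the standard representation.

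Thus $V\cong\C^d\otimes V_0$ as a vector space, with $\varrho(X)=X\otimes I$. Put $\theta(h):=h\otimes I$. Then (\ref{e.twine}) follows from (\ref{e.rho}), and (\ref{e.inG}) holds because exponentials generate $\SL_d(\R)$.\qed

\subsection{The Tensor Factor on the Whole Space}

\begin{lemma}\label{l.extend}
For each $b\in\Sigma$ there is a unital homomorphism $\theta_b$ from $\R^{d\times d}$ to the operators on $H_b$ such that
\begin{equation}\label{e.thetab}
\theta_b(h)\,U_uy=U_u\,\theta(L_u^{-1}hL_u)\,y
\end{equation}
for all paths $u$ from $o$ to $b$ and all $y\in V$. For every edge $a\to b$,
\begin{equation}\label{e.edge}
U_{ba}\,\theta_a(h)=\theta_b(L_{ba}hL_{ba}^{-1})\,U_{ba}.
\end{equation}
\end{lemma}

\Pf By (I), the vectors $U_uy$ span $H_b$. We show that (\ref{e.thetab}) defines an operator. Suppose $\sum_iU_{u_i}y_i=0$, and put $\xi:=\sum_iU_{u_i}\theta(L_{u_i}^{-1}hL_{u_i})y_i$. Let $v$ be any path that starts at $b$ and ends with $z$. Applying (\ref{e.twine}) to the loops $u_i\cdot v$ gives
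\[
U_v\xi=\theta(L_vhL_v^{-1})\,U_v\sum_iU_{u_i}y_i=0 .
\]
Let $N_b$ be the common kernel of these $U_v$. The spaces $N_b$ satisfy the hypothesis of (I), and $N_o\ne H_o$ because $U_z\ne0$. Hence $N_b=0$ and $\xi=0$. The homomorphism property and (\ref{e.edge}) follow by evaluating both sides on the vectors $U_uy$.\qed

\begin{lemma}\label{l.star}
The number $r$ is an integer, and $\theta_b(h^T)=\theta_b(h)^*$ for all $b$ and $h$.
\end{lemma}

\Pf Fix $g\in\SL_d(\R)$. Let $w$ be a path that ends at $b$ and contains $z$. Write $w=u\cdot v$, where $u$ ends with $z$. The range of $U_u$ lies in $V$, so (\ref{e.thetab}), (\ref{e.inG}) and (\ref{e.closure}) give
\begin{equation}\label{e.term}
\|\theta_b(g)U_w\|^2=\|U_v\,\theta(L_v^{-1}gL_v)\,U_u\|^2=r\,\|gL_w\|^2 .
\end{equation}
Now sum over \emph{all} paths $w$ with $t$ edges that end at $b$. Since $\sum_wU_wU_w^*=I$ and $\sum_wL_wL_w^T=I$,
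\[
\sum_w\|\theta_b(g)U_w\|^2=\|\theta_b(g)\|^2,\qquad\sum_w\|gL_w\|^2=\|g\|^2 .
\]
By (\ref{e.norms}), a path $w$ contributes at most a constant times $p_L(w)$ to either sum. By (E2), the total contribution of the paths that avoid $z$ tends to $0$ as $t\to\infty$. So (\ref{e.term}) yields
\begin{equation}\label{e.isometry}
\|\theta_b(g)\|^2=r\,\|g\|^2 .
\end{equation}
Both sides are quadratic forms in $g$. They agree on all matrices of positive determinant, and hence on all of $\R^{d\times d}$.

Let $h$ be an orthogonal projection of rank one. All such projections are conjugate, and $d$ of them sum to $I$. So $\theta_b(h)$ is an idempotent of rank $\dim H_b/d=r$, and $r$ is an integer. In a suitable orthonormal basis this idempotent has the form $\bigl[\begin{smallmatrix}I_r&Z\\0&0\end{smallmatrix}\bigr]$. By (\ref{e.isometry}) its squared norm is $r$, so $Z=0$. Thus $\theta_b$ maps symmetric matrices to self-adjoint operators. Symmetric matrices generate the algebra $\R^{d\times d}$, which proves the claim.\qed

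\noindent{\it Proof of Theorem~\ref{t.rigid}.\;\;}
By Lemma~\ref{l.star}, $\theta_b$ extends to a unital $*$-representation of $\C^{d\times d}$. So we can identify $H_b$ \emph{unitarily} with $\C^d\otimes\C^r$ in such a way that $\theta_b(h)=h\otimes I$. For an edge $a\to b$, equation (\ref{e.edge}) says that $(L_{ba}^{-1}\otimes I)U_{ba}$ commutes with all $h\otimes I$. Hence $U_{ba}=L_{ba}\otimes F_{ba}$ for some $F_{ba}$. For the other pairs, $U_{ba}$ and $L_{ba}$ are both zero.\qed

\section{The Reduction}\label{s.reduction}

\subsection{Square Systems}

A \emph{square system} concerns an array of unknowns $W_{\gamma\alpha}$. The rows $\gamma$ range over a finite set $\Gamma$ with $|\Gamma|\ge2$, and the columns $\alpha$ over $\{0,1,2\}$. The system is a finite list of constraints
\begin{equation}\label{e.square}
W_{\gamma\alpha}^*W_{\gamma\alpha'}=s\,W_{\gamma'\alpha}^*W_{\gamma'\alpha'}
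\qquad(\gamma\ne\gamma',\ \alpha\ne\alpha',\ s=\pm1).
\end{equation}
A \emph{solution of size $r\ge1$} is an array of unitary $r\times r$ matrices satisfying them. Similar encodings of group presentations by rectangles in an array are used in semigroup theory \cite{GR}.

\begin{lemma}\label{l.square}
It is undecidable whether a square system has a solution.
\end{lemma}

\Pf We use Slobodskoi's theorem in the form stated in \cite[Theorem~2.1]{BW}: there is a finitely presented group for which no algorithm decides whether a given word $w$ has trivial image in every finite quotient. Given $w$, take one unitary unknown for each generator and a further unknown $x$. Require that the relators equal $I$ and that
\begin{equation}\label{e.anti}
x\,(wxw^{-1})=-(wxw^{-1})\,x .
\end{equation}
In any solution $w\ne I$. Finitely generated matrix groups are residually finite by Mal'cev's theorem, so $w$ then survives in a finite quotient.

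Conversely, let $w$ survive in a finite quotient $Q$. The regular representation of $Q$ induces a unitary representation on the exterior algebra of $\C^Q$. Let $x_q$ be exterior multiplication by the basis vector $e_q$, plus its adjoint. The $x_q$ are pairwise anticommuting unitaries, and $wx_1w^{-1}=x_w$. So $x=x_1$ satisfies (\ref{e.anti}).

It remains to turn these equations into a square system. Add unknowns for the identity, for inverses and for partial products, so that every equation has the form $z=s\,xy$ with $s=\pm1$. Introduce the following rows, listed with their intended entries:
\begin{itemize}
\item a row $0$, with entries $(I,I,I)$;
\item for each unknown $x$, a row with entries $(I,x,x)$;
\item for each equation $z=s\,xy$, two rows with entries $(I,x,z)$ and $(I,I,y)$.
\end{itemize}
The constraints (\ref{e.square}) are preserved when a row is multiplied by a unitary from the left, or a column from the right. So we may assume that row $0$ and column $0$ consist of identities. A constraint with $s=1$ and $\alpha=0$ then equates two entries of a column. A constraint with $s=1$ and $\gamma'=0$ equates two entries of a row. Such constraints can force the listed pattern. Finally, the constraint on the two rows of an equation and the columns $1,2$ reads $x^*z=s\,y$.\qed

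\subsection{Construction of the Hidden Markov Model}

Fix a square system. We build the model in three steps.
\begin{enumerate}
\item Express the constraints as unitarity of certain block matrices.
\item Complete these to a family $L$ for which $p_L$ is a rational HMP.
\item Choose the completion so that $L$ is dense.
\end{enumerate}

\subsubsection{Step 1: Test matrices.}

We form a square matrix $T$. Each row of $T$ carries a label $\gamma\in\Gamma$, and each column a label $\alpha\in\{0,1,2\}$. It is the direct sum of the following blocks:
\begin{itemize}
\item for each pair $(\gamma,\alpha)$, the $1\times1$ block $[1]$ with these labels;
\item for each constraint (\ref{e.square}), the block $\frac15\bigl[\begin{smallmatrix}3&4\\4&-3s\end{smallmatrix}\bigr]$ with row labels $\gamma,\gamma'$ and column labels $\alpha,\alpha'$.
\end{itemize}
Let $A$ and $B$ be disjoint index sets for the columns and the rows, and let $n:=|A|=|B|$. Write $\alpha(a)$ and $\gamma(b)$ for the labels, and $A_\alpha$ and $B_\gamma$ for the sets of indices with a given label. Then $|A_\alpha|\ge2$ and $|B_\gamma|\ge3$. Put
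\[
\cT:=\Bigl\{RTR'\ \Big|\ R\in\prod_\gamma\mathrm{SO}(\R^{B_\gamma}),\ R'\in\prod_\alpha\mathrm{SO}(\R^{A_\alpha})\Bigr\}.
\]
Columns of $T$ with the same label lie in different blocks and are therefore orthonormal. The same holds for rows. Hence every $T'\in\cT$ has rows and columns of unit length. For an array $F=[F_{ba}]_{b\in B,a\in A}$ of $r\times r$ matrices, let $T'\circ F$ be the block matrix $[T'_{ba}F_{ba}]$.

\begin{proposition}\label{p.test}
One can compute a number $d\ge n+2$ and rational matrices $T^{(1)},\ldots,T^{(d)}\in\cT$ without zero entries such that, for every $r$, the following are equivalent:
\begin{enumerate}
\item[(a)] The square system has a solution of size $r$.
\item[(b)] There is an array $F$ of unitary $r\times r$ matrices for which all $T^{(j)}\circ F$ are unitary.
\item[(c)] There is an array $F$ of arbitrary $r\times r$ matrices for which all $T^{(j)}\circ F$ are unitary.
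\end{enumerate}
\end{proposition}

\Pf The matrix $T'\circ F$ is unitary exactly if
\begin{equation}\label{e.unitary}
\sum_bT'_{ba}T'_{ba'}F_{ba}^*F_{ba'}=\delta_{aa'}I\qquad(a,a'\in A).
\end{equation}
For fixed $F$ these conditions are linear in the vector $(1,T'\otimes T')$. Let $Z$ be the span of these vectors over $T'\in\cT$. The group of pairs $(R,R')$ is connected. So $Z$ is the smallest subspace that contains $(1,T\otimes T)$ and is invariant under the Lie algebra of this group. Hence $\dim Z$ can be computed by rational linear algebra.

Each entry of $RTR'$ is an analytic function of $(R,R')$. None vanishes identically, since the entry of a $1\times1$ block can be rotated to any position with the same labels. Rational points are dense in orthogonal groups. So rational pairs $(R,R')$ for which $RTR'$ has no zero entry are dense. Enumerate these matrices $RTR'$ until their vectors span $Z$, and repeat one of them if necessary to reach $d\ge n+2$.

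(a)$\Rightarrow$(b): Put $F_{ba}:=W_{\gamma(b)\alpha(a)}$. By (\ref{e.square}), each direct summand of $T\circ F$ is unitary. Since $F_{ba}$ depends only on the labels,
\[
(RTR')\circ F=(R\otimes I)(T\circ F)(R'\otimes I)
\]
is unitary too. The implication (b)$\Rightarrow$(c) is trivial.

(c)$\Rightarrow$(a): By the choice of the $T^{(j)}$, equation (\ref{e.unitary}) holds for all $T'\in\cT$. Fix representatives $a_\alpha\in A_\alpha$ and $b_\gamma\in B_\gamma$, and put $W_{\gamma\alpha}:=F_{b_\gamma a_\alpha}$. A suitable $R'$ moves any chosen column of $T$ with label $\alpha$ to position $a_\alpha$, independently for each $\alpha$. Let $b\in B_\gamma$.

First choose the column of the $1\times1$ block $(\gamma,\alpha)$, and let $R$ rotate it to the coordinate vector $e_b$. Then (\ref{e.unitary}) says that $F_{ba_\alpha}$ is unitary. In particular $W_{\gamma\alpha}$ is unitary.

Next let $\alpha\ne\alpha'$ and $b\ne b_\gamma$, and choose the columns of the $1\times1$ blocks $(\gamma,\alpha)$ and $(\gamma,\alpha')$. As $|B_\gamma|\ge3$, some $R$ rotates them to $(e_b+e_{b_\gamma})/\sqrt2$ and $(e_b-e_{b_\gamma})/\sqrt2$. Then (\ref{e.unitary}) gives
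\begin{equation}\label{e.cell}
F_{ba_\alpha}^*F_{ba_{\alpha'}}=W_{\gamma\alpha}^*W_{\gamma\alpha'}.
\end{equation}
For $b=b_\gamma$ this holds by definition.

Finally choose the two columns of the block of a constraint, and take $R=I$. By (\ref{e.cell}), equation (\ref{e.unitary}) becomes
\[
\tfrac{12}{25}\bigl(W_{\gamma\alpha}^*W_{\gamma\alpha'}-s\,W_{\gamma'\alpha}^*W_{\gamma'\alpha'}\bigr)=0 .
\]
So $W$ is a solution.\qed

\subsubsection{Step 2: A family with a hidden Markov process.}

Let $\Sigma$ be the disjoint union of $A$, $B$ and a set $C$ of $d-n\ge2$ new symbols. Both $A\cup C$ and $B\cup C$ have $d$ elements. Let $O$ be an orthogonal $d^2\times d^2$ matrix, divided into $d\times d$ blocks $O_{ba}$ with $b\in A\cup C$ and $a\in B\cup C$. Define
\begin{equation}\label{e.L}
L_{ba}:=\begin{cases}
\operatorname{diag}\bigl(T^{(1)}_{ba},\ldots,T^{(d)}_{ba}\bigr)&\text{if }a\in A,\ b\in B,\\
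O_{ba}&\text{if }a\in B\cup C,\ b\in A\cup C,\\
0&\text{otherwise.}
\end{cases}
\end{equation}
This family satisfies (\ref{e.balanced}), and its diagonal matrices are invertible.

We will take the blocks of $O$ close to matrices of rank one. This produces invariant polyhedral cones, which give hidden Markov models as in Heller's criterion \cite{Heller}. Let $(e_a)_{a\in B\cup C}$ be the standard basis of $\R^d$. Let $(f_b)_{b\in A\cup C}$ be a rational orthonormal basis without zero coordinates, for instance the columns of $I-\frac2d\mathbf1\mathbf1^T$. (Note that $d\ge8$.) The blocks
\[
O^0_{ba}:=e_af_b^T
\]
form an orthogonal matrix $O^0$.

For each $a\in B\cup C$ choose a rational basis $\cX_a$ of the space of symmetric $d\times d$ matrices, consisting of matrices of trace one whose average is $e_ae_a^T$. Let $\cX$ be the union of these bases. Shrink each basis towards its average until
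\begin{equation}\label{e.positive}
f_c^TXf_c>0\qquad\text{and}\qquad f_c^TL_{ba}XL_{ba}^Tf_c>0
\end{equation}
for all $X\in\cX$, $a\in A$, $b\in B$ and $c\in A\cup C$. This is possible because (\ref{e.positive}) holds at the averages. Summing over $c$ shows that $\tr L_{ba}XL_{ba}^T>0$. Put
\[
S_a:=\cX\quad(a\in A\cup C),\qquad
S_b:=\Bigl\{\frac{L_{ba}XL_{ba}^T}{\tr L_{ba}XL_{ba}^T}\ \Big|\ a\in A,\ X\in\cX\Bigr\}\quad(b\in B).
\]
None of these sets depends on $O$. Consider the following condition on $O$.
\begin{itemize}
\item[(O1)] For all $a\in B\cup C$, $b\in A\cup C$ and $X\in S_a$, the matrix $O_{ba}XO_{ba}^T$ has strictly positive coordinates in the basis $\cX_a$.
\end{itemize}
For $O=O^0$ this matrix is $(f_b^TXf_b)\,e_ae_a^T$. By (\ref{e.positive}), condition (O1) therefore holds in a neighbourhood of $O^0$.

\begin{proposition}\label{p.hmm}
If $O$ is rational and satisfies (O1), one can compute a rational HMM for $p_L$ with the properties in Theorem~\ref{t.main}(a). In particular $p_L$ is ergodic.
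\end{proposition}

\Pf The hidden states are the pairs $(a,X)$ with $X\in S_a$, and $(a,X)$ emits $a$. By (O1) and the definition of $S_b$, there are rational numbers $m_{(a,X)(b,Y)}\ge0$ with
\begin{equation}\label{e.transition}
L_{ba}XL_{ba}^T=\sum_{Y\in S_b}m_{(a,X)(b,Y)}\,Y .
\end{equation}
For the blocks of $O$ we use the coordinates in (O1). Taking traces and using (\ref{e.balanced}) shows that these numbers form a stochastic matrix.

The identity is a nonnegative rational combination of the elements of each $S_b$. For $b\in A\cup C$ use $I=\sum_ae_ae_a^T$. For $b\in B$ combine this with $I=\sum_{a\in A}L_{ba}L_{ba}^T$. So there is a rational distribution $\pi$ with $\sum_X\pi_{(a,X)}X=I/(d|\Sigma|)$ for all $a$. Induction with (\ref{e.transition}) gives, for a word $w$ ending in $b$,
\[
\sum_{Y\in S_b}\Pr\{\text{output }w,\ \text{last state }(b,Y)\}\;Y=\frac{L_wL_w^T}{d|\Sigma|}.
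\]
Taking traces shows that the model generates $p_L$.

Fix $o\in C$. From any state $(a,X)$, every edge leaving $a$ has positive probability. The step $o\to o$ leads to every $(o,Y)$ with $Y\in\cX_o$ with positive probability. Such a state $(o,Y)$ can thus be reached from all states, and from itself in one step. So the chain has exactly one recurrent class, and this class is aperiodic. Its state distribution converges to the unique stationary one, which is rational. Since $p_L$ is stationary, we may restrict the chain to the recurrent class and start it in this distribution.\qed

\subsubsection{Step 3: Making the family dense.}

Fix distinct $o,o'\in C$. Put $g_1:=O_{oo}$ and $g_2:=O_{oo'}O_{o'o}$. These are the matrices of two loops at $o$. We require:
\begin{itemize}
\item[(O2)] $|\tr g_1|^d>d^d\,|\det g_1|$.
\item[(O3)] All blocks of $O$ are invertible.
\item[(O4)] The conjugations by $g_1$ and $g_2$ generate the algebra of all linear maps on $\sll_d(\R)$.
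\end{itemize}

\begin{proposition}\label{p.dense}
One can compute a rational orthogonal $O$ satisfying (O1)--(O4). For such an $O$ the family (\ref{e.L}) is dense.
\end{proposition}

\Pf The block $O^0_{oo}$ has rank one and nonzero trace. So (O2), like (O1), holds near $O^0$. Conditions (O3) and (O4) are Zariski open. We check that each can be met on the connected component of $O^0$ in the orthogonal group.

Any one block can be made invertible by taking a signed permutation matrix. For (O4), let $h_1$ be the elementary matrix with an additional entry $1$ at position $(1,2)$, and let $h_2$ be the cyclic shift. The group they generate contains all elementary integer matrices, and so contains $\SL_d(\Z)$. It therefore acts irreducibly on $\sll_d(\C)$. By Burnside's theorem, (O4) holds if $g_1,g_2$ are nonzero multiples of $h_1,h_2$. For small $\varepsilon>0$, the matrix $\varepsilon\bigl[\begin{smallmatrix}h_1&h_2\\I&0\end{smallmatrix}\bigr]$ is a contraction of size $2d$. As $4d\le d^2$, it is the $\{o,o'\}$-corner of orthogonal $d^2\times d^2$ matrices of either determinant.

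The component is a connected analytic manifold, so (O3) and (O4) hold on an open dense subset of it. Hence some rational $O$ satisfies all four conditions. They can be checked for a given rational $O$, so a search finds one.

The first property of a dense family follows from (O3) and (\ref{e.L}). The second follows from Proposition~\ref{p.hmm}. For the third, consider the Zariski closure of the normalized matrices of loops at $o$. It is a real algebraic group with determinants $\pm1$. By (O2), the normalization of $g_1$ has an eigenvalue of modulus greater than one. So the group is infinite, and its Lie algebra is a nonzero subspace of $\sll_d(\R)$. This subspace is invariant under conjugation by $g_1$ and $g_2$. By (O4) it is all of $\sll_d(\R)$.\qed

\subsection{Summary}\label{s.summary}

\begin{theorem}\label{t.reduction}
From a square system one can compute a rational HMM, with the properties in Theorem~\ref{t.main}(a), that has an equivalent QRW if and only if the system has a solution. If $r$ is the least size of a solution and $k$ the least dimension of an equivalent QRW, then
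\[
d|\Sigma|\,r\le k\le(d|\Sigma|\,r)^2 ,
\]
where $d$ and $\Sigma$ are as in the construction.
\end{theorem}

\Pf Take the model for $p_L$ given by Propositions~\ref{p.hmm} and \ref{p.dense}.

Suppose that a QRW of dimension $k$ generates $p_L$. Theorem~\ref{t.rigid} gives a unitary matrix $[L_{ba}\otimes F_{ba}]$ in which the $F_{ba}$ have size at most $k/(d|\Sigma|)$. By (\ref{e.L}), its part from $A$ to $B$ is unitary and is the direct sum of the matrices $T^{(j)}\circ F$. By Proposition~\ref{p.test}, the system has a solution of that size.

Conversely, given a solution of size $r$, take unitary $F_{ba}$ as in Proposition~\ref{p.test}(b) for $a\in A$, $b\in B$. Put $F_{ba}:=I$ for all other pairs. Then $U:=[L_{ba}\otimes F_{ba}]$ is unitary on a space $H$ of dimension $d|\Sigma|r$, and $\|U_w\|^2=r\|L_w\|^2$. Consider the walk on $H\otimes H$ with operator $U\otimes I$, projections $P_a\otimes I$ and a maximally entangled initial vector. It assigns to $w$ the probability $\|U_w\|^2/\dim H=p_L(w)$.\qed

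Together with Lemma~\ref{l.square}, this proves part (a) of Theorem~\ref{t.main}.

For the last two statements of Theorem~\ref{t.main}, take an HMM with state set $S$ and a QRW of dimension $k$. The difference of their probability functions has a linear representation of dimension $|S|+k^2$ (see \cite{FS}). The spans of the vectors reached by words of length at most $t$ grow strictly until they stabilize. So the difference is zero if it vanishes on all words of length less than $|S|+k^2$. For given $k$, the existence of an equivalent QRW is therefore a first-order sentence over the reals, and is decidable by Tarski's theorem. Trying $k=1,2,\ldots$ recognizes the positive instances. A computable bound on $k$ would decide RP.

\subsubsection{Binary Alphabets.}

Choose distinct binary words $c(a)$, $a\in\Sigma$, of a common length $\ell$. Encode a process $(X_t)$ as the binary process
\[
Y=c(X_1)\,c(X_1)\,c(X_2)\,c(X_2)\ldots
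\]
For the models of Theorem~\ref{t.reduction}, a rational HMM for $Y$ is obtained by adding a counter modulo $2\ell$ to the hidden state. The next lemma thus proves part (b) and completes the proof of Theorem~\ref{t.main}.

\begin{lemma}
$Y$ is generated by a QRW if and only if $(X_t)$ is.
\end{lemma}

\Pf Given a walk $(H,U,\psi)$ for $(X_t)$, use the space $H\otimes\C^{2\ell}$. Map $\xi\otimes e_j$ to $\xi\otimes e_{j+1}$ for $j<2\ell$, and map $\xi\otimes e_{2\ell}$ to $U\xi\otimes e_1$. Assign to $H_a\otimes e_j$ the $j$th bit of $c(a)c(a)$, and start at $\psi\otimes e_{2\ell}$. This walk generates $Y$.

Conversely, let a walk with operator $U'$, projections $P'_0,P'_1$ and initial vector $\varphi$ generate $Y$. For a binary word $w$ put $K_w:=P'_{w_t}U'\cdots P'_{w_1}U'$. Let $H_a$ be the span of the vectors $K_{y\,c(a)}\varphi$, where $y$ is any concatenation of doubled code words. Words of probability zero give zero vectors. So on $H_a$, the only $K_w$ with $|w|=\ell$ that can be nonzero is $K_{c(a)}$. Since $\sum_{|w|=\ell}K_w^*K_w=I$, the spaces $H_a$ are mutually orthogonal. Likewise, for $\xi\in H_a$,
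\[
(U')^{2\ell}\xi=\sum_{|w|=2\ell}K_w\xi=\sum_bK_{c(a)c(b)}\xi,\qquad K_{c(a)c(b)}\xi\in H_b .
\]
Thus $(U')^{2\ell}$ restricts to a unitary operator $U$ on $\bigoplus_aH_a$, with blocks $K_{c(a)c(b)}$. Started at the unit vector $U^{-1}\sum_aK_{c(a)}\varphi$, this walk generates $(X_t)$.\qed

\subsubsection{Coined Walks.}

In a \emph{coined} walk \cite{AAKV}, $H_a=e_a\otimes\C^K$. The operator $U$ first applies a fixed unitary coin to $\C^K$. It then maps $e_a\otimes e_x$ to $e_{\sigma_x(a)}\otimes e_x$, where the $\sigma_x$ are permutations of $\Sigma$.

\begin{corollary}
It is undecidable whether a rational HMM over $\{0,1\}$ is equivalent to a coined walk with a finite-dimensional coin.
\end{corollary}

\Pf Given a binary HMP $(Y_t)$, put $Z_1:=0$ and $Z_{t+1}:=Z_t+Y_t\bmod2$. This is again a rational HMP. On two vertices each $\sigma_x$ is the identity or the swap, which splits $\C^K$ into two orthogonal subspaces. A coined walk generates $(Z_t)$ exactly if $U\psi=e_0\otimes\varphi$ for some $\varphi$ such that the coin, this splitting and $\varphi$ form a QRW for $(Y_t)$. Every binary QRW arises in this way. Now apply Theorem~\ref{t.main}(b).\qed

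\subsubsection{Merging Symbols.}

Applying a function to the symbols of an HMP always gives an HMP. For QRWs one cannot even decide when the analogous statement holds.

\begin{corollary}
Given a QRW $(X_t)$ with algebraic amplitudes and a function $f$ on its alphabet, it is undecidable whether $(f(X_t))$ is generated by a QRW.
\end{corollary}

\Pf Take a rational model as in Theorem~\ref{t.main}(a), and choose $N$ so that all $N\pi_sm_{ss'}$ are integers. Form the multigraph with $N\pi_sm_{ss'}$ edges from $s$ to $s'$. By stationarity, $s$ has in-degree and out-degree $N\pi_s$. Take the edges both as basis vectors and as symbols. Let $U$ map the edges entering $s$ to the edges leaving $s$ by the Fourier matrix. Let $U\psi$ be the uniform superposition of all edges. This QRW starts with a uniformly random edge and then repeatedly chooses a uniformly random successor. The starting vertices of these edges follow the hidden chain. So we recover the given HMP by letting $f$ map an edge to the symbol emitted at its starting vertex.\qed

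\subsection{Conclusive Remarks}

A proposed quantum random walk for a hidden Markov process can be checked efficiently, but the existence of one cannot be decided. The obstruction is not visible in the frequencies of symbols or in the set of possible words. In every process $p_L$ we constructed, all symbols are equally likely and the possible words are the paths of a graph.

The proof needs $d\ge2$ and a Zariski dense set of loop matrices, so it does not apply to processes that are themselves Markov chains. We leave open which Markov chains with arbitrary real transition probabilities are quantum random walks. We also do not know how the required dimension grows when a hidden Markov process is only to be approximated.

\begin{thebibliography}{99}

\bibitem{AAKV} D.~Aharonov, A.~Ambainis, J.~Kempe, U.~Vazirani: ``Quantum walks on graphs'', \emph{Proc.\ 33rd ACM STOC}, pp.~50--59, 2001.

\bibitem{BK} D.~Blackwell, L.~Koopmans: ``On the identifiability problem for functions of finite Markov chains'', \emph{Ann.\ Math.\ Statist.}, vol.~28, pp.~1011--1015, 1957.

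\bibitem{BW} M.R.~Bridson, H.~Wilton: ``The triviality problem for profinite completions'', \emph{Invent.\ Math.}, vol.~202, pp.~839--874, 2015; arXiv:1401.2273.

\bibitem{DJK} H.~Derksen, E.~Jeandel, P.~Koiran: ``Quantum automata and algebraic groups'', \emph{J.\ Symbolic Comput.}, vol.~39, pp.~357--371, 2005.

\bibitem{EMG} J.~Eisert, M.P.~M\"uller, C.~Gogolin: ``Quantum measurement occurrence is undecidable'', \emph{Phys.\ Rev.\ Lett.}, vol.~108, 260501, 2012.

\bibitem{FS} U.~Faigle, A.~Sch\"onhuth: ``Efficient tests for equivalence of hidden Markov processes and quantum random walks'', \emph{IEEE Trans.\ Inf.\ Theory}, vol.~57, 2011; arXiv:0808.2833.

\bibitem{FS2} U.~Faigle, A.~Sch\"onhuth: ``On hidden states in quantum random walks'', arXiv:1601.02882, 2016.

\bibitem{FLW} M.~Fanizza, J.~Lumbreras, A.~Winter: ``Quantum theory in finite dimension cannot explain every general process with finite memory'', \emph{Commun.\ Math.\ Phys.}, vol.~405, 2024; arXiv:2209.11225.

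\bibitem{GR} R.~Gray, N.~Ru\v{s}kuc: ``On maximal subgroups of free idempotent generated semigroups'', \emph{Israel J.\ Math.}, vol.~189, pp.~147--176, 2012.

\bibitem{Heller} A.~Heller: ``On stochastic processes derived from Markov chains'', \emph{Ann.\ Math.\ Statist.}, vol.~36, pp.~1286--1291, 1965.

\bibitem{MBW} A.~Monr\`as, A.~Beige, K.~Wiesner: ``Hidden quantum Markov models and non-adaptive read-out of many-body states'', arXiv:1002.2337, 2010.

\bibitem{MW} A.~Monr\`as, A.~Winter: ``Quantum learning of classical stochastic processes: The completely positive realization problem'', \emph{J.\ Math.\ Phys.}, vol.~57, 015219, 2016.

\bibitem{Slob} A.M.~Slobodskoi: ``Undecidability of the universal theory of finite groups'', \emph{Algebra i Logika}, vol.~20, pp.~207--230, 1981.

\bibitem{Slof} W.~Slofstra: ``The set of quantum correlations is not closed'', \emph{Forum Math.\ Pi}, vol.~7, e1, 2019.

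\bibitem{SAMRB} S.~Srinivasan, S.~Adhikary, J.~Miller, G.~Rabusseau, B.~Boots: ``Quantum tensor networks, stochastic processes, and weighted automata'', arXiv:2010.10653, 2020.

\bibitem{WC} K.~Wiesner, J.P.~Crutchfield: ``Computation in finitary stochastic and quantum processes'', \emph{Physica D}, vol.~237, pp.~1173--1195, 2008.

\end{thebibliography}
\end{document}
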